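# CONVERGENCE OF SHADOW ITERATES TO THE ANALYTIC CENTER IN INTERIOR POINT ALGORITHMS

Claude

*Autonomous unpublished manuscript*

A superlinearly convergent primal-dual method may stop short of the analytic center of the optimal face. We ask whether the variables that tend to zero still locate that center. The shadow of an iterate $(x,s)$ with duality measure $\mu$ is the point $(\mu/s,\mu/x)$, taken component-wise.

We study feasible Newton methods with $\mu_k\to0$ for monotone linear complementarity problems that have an interior point and a strictly complementary solution. For full Newton steps in the neighborhood $x_is_i\ge\mu/2$, the shadows converge to the analytic center whenever $\mu_{k+1}/\mu_k^2\to\infty$, even if the iterates converge elsewhere. This condition is also necessary unless the central path is straight. The same holds for superlinearly convergent full step methods in the Euclidean neighborhood of radius $1/\sqrt2$. The constants $1/2$ and $1/\sqrt2$ are the best possible independent of the dimension. We also give a criterion for damped steps.

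**1. Introduction.** Consider the monotone horizontal linear complementarity problem

$$xs=0,\qquad Qx+Rs=b,\qquad x,s\ge0. \tag{P}$$

Throughout, (P) has an interior feasible point and a strictly complementary solution. A primal-dual method chooses at each iteration a centering parameter $\gamma_k$ and a steplength $\theta_k$. It keeps the weights $w=xs/\mu$, where $\mu=x^Ts/n$, in a neighborhood of the vector of ones.

Bonnans and Gonzaga (1996) proved that the iterates converge under two conditions: $\mu_k\to0$ R-linearly, and $\theta_k\gamma_k$ stays below a problem-dependent constant outside the Euclidean neighborhood of radius $1/4$. The limit is the analytic center of the optimal face if $\sum\theta_k\gamma_k=\infty$, and otherwise it may be another solution. Since $\theta_k\gamma_k\le\mu_{k+1}/\mu_k$, fast methods fall in the second case.

Their analysis separates the large variables, which stay positive, from the small ones, which vanish, and it follows the large ones. Here we ask what the small variables do after division by $\mu$. They turn out to undergo a centering process of their own, whose steplength is

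$$\beta_k=\frac{\theta_k\gamma_k}{1-\theta_k+\theta_k\gamma_k}.$$

A full Newton step has $\beta_k=1$, however small $\gamma_k$ is. So the small variables may complete their centering while the large ones hardly move. The effect is seen in the shadow $(\mu/s,\mu/x)$, which can be computed without knowing which variables are small. For methods with $\mu_k\to0$ we prove the following.

- Let $\pi_k$ be the average of the past values $\mu_j^2$ defined in (3), and suppose $\pi_k/\mu_k\to0$. The shadows converge to the analytic center in two cases. In the first, $w_i\ge\epsilon$ for all $i$ and $\beta_k\le2\epsilon$; the bound on $\beta_k$ is automatic for $\epsilon\ge1/2$. In the second, the iterates lie in the Euclidean neighborhood of radius $1/\sqrt2$ and $\theta_k\gamma_k\to0$.
- In both cases the iterates also converge. A single centering step from a late iterate lands arbitrarily close to the center, even when the limit of the iterates is not the center.
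- The condition $\pi_k/\mu_k\to0$ is necessary, provided that $\sum\beta_k=\infty$ and the central path is not straight. For full steps it reads $\mu_{k+1}/\mu_k^2\to\infty$.
- If $2\epsilon$ or $1/\sqrt2$ is replaced by a larger constant, the shadows can oscillate forever while the iterates converge and $\mu_k\to0$ superlinearly.

The convergence of the iterates was also studied by Tapia, Zhang and Ye (1995), Gonzaga and Tapia (1997), Bonnans and Potra (1997) and Potra (2001). González-Lima, Tapia and Potra (1998) compute the center by driving the iterates themselves to it. We know of no earlier result that identifies the limit of the shadows when the iterates miss the center. The word "shadow" comes from the conic literature; see Myklebust and Tunçel (2014), where the factor $\mu$ is written separately.

The closest precedent concerns primal affine scaling for linear programming. There the dual estimates converge to the analytic center of the dual optimal face, while the primal limit need not be central. Adler and Monteiro (1991) proved this for the continuous trajectories, and Tsuchiya and Muramatsu (1995) for step fractions up to $2/3$. Hall and Vanderbei (1993) showed that $2/3$ is sharp. Our results are a primal-dual counterpart of that theory.

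The reordering of variables in §2 is taken from Bonnans and Gonzaga (1996). So is the view of the motion of the large variables as a perturbed descent method, used in Lemma 6.2. Our merit function is the centering part of the primal-dual potential of Tanabe and of Todd and Ye (1990). The main new tools are two inequalities for it that hold up to the sharp constants.

Section 2 fixes the setting and §3 states the results. Section 4 analyzes one Newton step, §5 proves the two inequalities, §6 proves the convergence theorems, and §7 constructs the examples.

*Conventions.* Products, quotients and inequalities of vectors are component-wise. The vector of ones is $e$, the norm $\|\cdot\|$ is Euclidean, and $\|v\|_d^2=\sum_i d_iv_i^2$ for $d>0$. Unless stated otherwise, the constants in $O(\cdot)$ and those denoted by $C$ depend only on the problem and on $\epsilon$.

**2. The problem and the shadows.** In (P) we have $Q,R\in\mathbb R^{n\times n}$, and $Qu+Rv=0$ implies $u^Tv\ge0$. This covers linear and convex quadratic programming.

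ASSUMPTION 1. Some feasible point has $x>0$ and $s>0$.

ASSUMPTION 2. Some solution has $x+s>0$.

*The optimal face.* Exchanging the names of $x_i$ and $s_i$ preserves monotonicity, Newton steps and the products $x_is_i$. After such exchanges we may suppose that the solution set is

$$\{(x,0)\mid Qx=b,\ x\ge0\}.$$

This set is bounded and contains a point with $x>0$ (Bonnans and Gonzaga 1996, §2). Thus $x$ is the vector of large variables and $s$ the vector of small ones. The analytic center $(x^*,0)$ minimizes

$$p(x)=-\sum_i\log x_i$$

over the solution set. The central path consists of the feasible points with $xs=\mu e$; there is exactly one for each $\mu>0$.

*Notation.* For an interior feasible point put $\mu=x^Ts/n$ and $w=xs/\mu$. The neighborhoods $F_\epsilon$ and $\mathcal N_\alpha$ consist of the interior feasible points with $w\ge\epsilon e$ and with $\|w-e\|\le\alpha$, respectively. The *shadow* of $(x,s)$ is

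$$(\tilde x,\tilde s)=(\mu/s,\ \mu/x)=(x/w,\ s/w).$$

It need not be feasible. Its definition commutes with the exchange of variables, so convergence of the shadows to the center does not depend on the reordering.

**3. Main results.** We use the general Newton method of Bonnans and Gonzaga (1996). Given $(x,s)=(x^k,s^k)$, it chooses $\gamma=\gamma_k\in[0,1]$ and $\theta=\theta_k\in(0,1]$, solves

$$su+xv=\gamma\mu e-xs,\qquad Qu+Rv=0, \tag{1}$$

and moves to $(x+\theta u,s+\theta v)$. A *run* is an infinite sequence generated in this way that lies in $F_\epsilon$ for some $\epsilon>0$ and has $\mu_k\to0$. No rate of convergence is assumed. Define

$$\lambda_k=\theta_k\gamma_k,\qquad \tau_k=1-\theta_k+\lambda_k,\qquad \beta_k=\lambda_k/\tau_k, \tag{2}$$

with $\beta_k=1$ if $\tau_k=0$. Then $0\le\lambda_k\le\beta_k\le1$ and $1-\theta_k=(1-\beta_k)\tau_k$. Define also

$$\pi_0=\mu_0^2,\qquad \pi_{k+1}=(1-\theta_k)\pi_k+\theta_k\mu_k^2. \tag{3}$$

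THEOREM 3.1. *Consider a run in $F_\epsilon$ with $\pi_k/\mu_k\to0$. Suppose that one of the following holds.*

(A) *$\beta_k\le2\epsilon$ for all large $k$.*

(B) *The iterates lie in $\mathcal N_{1/\sqrt2}$ for all large $k$, and $\lambda_k\to0$.*

*Then:*

(i) *The shadows converge to the analytic center $(x^*,0)$.*

(ii) *The iterates converge to a solution $(\bar x,0)$ with $\bar x>0$, and $w^k\to\bar x/x^*$. If $\sum\lambda_k=\infty$, then $\bar x=x^*$.*

(iii) *The point obtained from $(x^k,s^k)$ by one step with $\gamma=\theta=1$ tends to $(x^*,0)$ as $k\to\infty$.*

(iv) *If $\theta_k=1$ for all $k$, then*

$$\limsup_k\|(\tilde x^k,\tilde s^k)-(x^*,0)\|^{1/k}\le\max\Big\{\|x^*/\bar x-e\|_\infty,\ \limsup_k(\mu_k^2/\mu_{k+1})^{1/k}\Big\}.$$

THEOREM 3.2. *Consider a run with $\sum\beta_k=\infty$, and suppose that the central path is not contained in a straight line. If the shadows converge to $(x^*,0)$, then $\pi_k/\mu_k\to0$.*

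For full steps $\beta_k=1$ and $\pi_{k+1}=\mu_k^2$. Moreover $\lambda_k\le\mu_{k+1}/\mu_k$ by Lemma 4.3(a). The two theorems therefore give the following.

COROLLARY 3.3. *Consider a run with $\theta_k=1$. Suppose that it lies in $F_{1/2}$, or that it lies in $\mathcal N_{1/\sqrt2}$ and $\mu_{k+1}/\mu_k\to0$. If $\mu_{k+1}/\mu_k^2\to\infty$, the shadows converge to the analytic center. The converse holds unless the central path is contained in a straight line.*

The constants in (A) and (B) cannot be improved.

THEOREM 3.4. (i) *Let $0<\epsilon<1/2$ and $2\epsilon<\beta\le1$. There are a linear program with $n=3$ and a run in $F_\epsilon$ with*

$$\beta_k=\beta,\qquad \sum\lambda_k<\infty,\qquad \mu_{k+1}/\mu_k\to0,\qquad \pi_k/\mu_k\to0,$$

*whose iterates converge and whose shadows have exactly two accumulation points. Neither of these is a solution.*

(ii) *For $1/\sqrt2<\alpha<1$ and $n>2+(\alpha^2-1/2)^{-1}$, there is such a run in $\mathcal N_\alpha$ with $\theta_k=1$.*

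The next result shows that the iterates and their shadows can have different limits on every problem with more than one solution.

PROPOSITION 3.5. *Let $(\hat x,0)$ be a solution with $\hat x>x^*/2$, and let $1<\nu<2$ and $\delta>0$. From a suitable initial point, the choice $\theta_k=1$, $\gamma_k=\mu_k^{\nu-1}$ gives a run in $F_{1/2}$ with $\mu_{k+1}/\mu_k^\nu\to1$. Its iterates converge to a point within $\delta$ of $(\hat x,0)$, and its shadows converge to $(x^*,0)$.*

We add three comments.

(a) The condition $\pi_k/\mu_k\to0$ holds whenever $\sum\beta_k=\infty$ and $\mu_k/\gamma_k\to0$, and it implies $\sum\beta_k=\infty$ (Lemma 6.3).

(b) Suppose $\inf\gamma_k>0$. Since $\mu_{k+1}\ge(1-\theta_k)\mu_k$ and $\mu_k\to0$, we have $\sum\lambda_k=\infty$. By (a) and Theorem 3.1, every such run in $F_{1/2}$ converges to the analytic center, with no bound on $\theta_k\gamma_k$.

(c) Under the hypotheses of Theorem 3.1, the limiting weights measure how far the center was missed. In particular $\bar x\ge\epsilon x^*$, and $\|\bar x/x^*-e\|\le1/\sqrt2$ in case (B).

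**4. The Newton step near the optimal face.** The scaling $(x,s)\mapsto(x/x^*,sx^*)$ preserves monotonicity and the weights, and it commutes with taking Newton steps and shadows. From now on we assume $x^*=e$. Let $L$ be the null space of $Q$ and let $V=L^\perp$. The optimality condition for the analytic center says that $e\in V$.

LEMMA 4.1. *There is a linear map $M:V\to V$ with $v^TMv\ge0$ such that $Qu+Rv=0$ if and only if $v\in V$ and $u-Mv\in L$.*

PROOF. Let $Qu+Rv=0$ and $l\in L$. Monotonicity gives $(u+tl)^Tv\ge0$ for all real $t$, so $v\in V$. The solutions $(u,v)$ form a space of dimension at least $n$, and the map $(u,v)\mapsto v$ has kernel $L\times\{0\}$ on it. Hence this map is onto $V$. For given $v$, the admissible $u$ form a coset of $L$. Let $Mv$ be the element of this coset in $V$. ∎

*Coordinates.* Define

$$Y=\{y\in e+L\mid y>0\},\qquad Z=\{z\in V\mid z>0,\ e^Tz=n\}.$$

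For $(y,z)\in Y\times Z$ we have $e^Ty=y^Tz=n$. To an interior feasible point we associate

$$\rho=e^Ts/n,\qquad z=s/\rho\in Z,\qquad y=x-Ms\in e+L.$$

The set $K=\{(y,z)\in Y\times Z\mid yz\ge(\epsilon/2)e\}$ is compact, since all components of its points lie in $[\epsilon/2n,n]$.

LEMMA 4.2. *For $(x,s)\in F_\epsilon$ with $\mu$ small, we have $(y,z)\in K$ and*

$$\rho\le\mu=\rho+O(\rho^2),\qquad x=y+O(\mu),\qquad w=yz+O(\mu).$$

*The shadows of a run converge to $(e,0)$ if and only if $z^k\to e$.*

PROOF. We have $0<z\le ne$, $x=y+\rho Mz$ and $\mu=\rho+\rho^2z^TMz/n$. Since $x>0$ and $e^Ty=n$, both $x$ and $y$ are bounded. Hence $w=(\rho/\mu)xz=yz+O(\mu)$, and so $(y,z)\in K$ for small $\mu$. Finally, $\mu/s=(\mu/\rho)z^{-1}$ and $\mu/x=O(\mu)$. ∎

*The limiting equations.* For $(y,z)\in Y\times Z$ consider

$$zu+yv=f,\qquad u\in L,\quad v\in V. \tag{4}$$

If $f=0$, then $0=u^Tv=-\sum_i(z_i/y_i)u_i^2$, so $u=v=0$. Thus (4) always has a unique solution. It depends continuously on $(y,z)$ and is $O(\|f\|)$ on $K$.

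Let $(u^c,v^c)$ be the solution for $f=e-yz$, and $(u^a,v^a)$ the solution for $f=z(Mz)$. Summing the equations for $(u^c,v^c)$ gives $y^Tv^c=0$, and hence $e^Tv^c=0$.

With $\xi=y-e\in L$ and $\zeta=z-e\in V$, the equation for $(u^c,v^c)$ can be written in two other ways:

$$z(\xi+u^c)+yv^c=-\zeta,\qquad z(\xi+u^c)+y(\zeta+v^c)=\xi\zeta. \tag{5}$$

Therefore, on $K$,

$$v^c=O(\|\zeta\|),\qquad \xi+u^c=O(\|\xi\|\|\zeta\|). \tag{6}$$

Moreover, $v^c=0$ only if $z=e$. Indeed, if $v^c=0$ the first equation in (5) gives $\zeta/z\in L$, so $\sum_i\zeta_i^2/z_i=0$. Multiplying the second equation by $(\zeta+v^c)/z$, summing, and applying the Cauchy–Schwarz inequality, we also obtain

$$\|\zeta+v^c\|_{y/z}\le\|y^{-1}-e\|_\infty\,\|\zeta\|_{y/z}. \tag{7}$$

LEMMA 4.3. *Let $(x,s)\in F_\epsilon$ with $\mu$ small, and mark with $+$ the result of one step. Then:*

(a) *$\tau\mu\le\mu_+\le\tau\mu+O(\theta^2\mu^2)$.*

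(b) *$y^+=y+\lambda u^c+O(\theta\mu)$ and $s^+=\rho\,[\tau(z+\beta v^c)+\theta\rho g]$, where $g=v^a+O(\gamma+\mu)$.*

(c) *If $(x^+,s^+)\in F_\epsilon$, put $\chi=\theta\mu^2/\mu_+$ and $z'=z+\beta v^c$. Then $z^+=z'+O(\chi)$. More precisely,*

$$z^+=z'+\chi\Big(v^a-\frac{e^Tv^a}{n}z'\Big)+O\big((\beta+\chi)\mu\big).$$

PROOF. Write the solution of (1) as $v=\rho(\hat v-z)$ and $u=l+Mv$, with $l\in L$ and $\hat v\in V$. Dividing (1) by $\rho$ gives

$$z\big(l+\rho M(\hat v-z)\big)+(y+\rho Mz)\hat v=\gamma(\mu/\rho)e.$$

Hence

$$zl+y\hat v=\gamma e+\rho\,z(Mz)+O\big(\rho(\gamma+\|\hat v\|)\big).$$

For small $\rho$ this implies $\hat v=O(\gamma+\rho)$. The solution of (4) for $f=e$ is $(u^c,z+v^c)$, so

$$(l,\hat v)=\gamma(u^c,z+v^c)+\rho(u^a,v^a)+O\big(\rho(\gamma+\rho)\big).$$

Now (b) follows from $y^+=y+\theta l$ and $s^+=\rho[(1-\theta)z+\theta\hat v]$.

By (1), $n\mu_+=n\tau\mu+\theta^2u^Tv$. Here $u^Tv=v^TMv\ge0$ and $v=O(\mu)$, which proves (a).

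For (c), part (b) gives $\rho_+=\rho(\tau+\theta\rho\,e^Tg/n)$, and hence

$$z^+-z'=\frac{\theta\rho^2}{\rho_+}\Big(g-\frac{e^Tg}{n}z'\Big).$$

By Lemma 4.2 the scalar factor equals $\chi(1+O(\mu))$. Finally, $\chi\gamma=\beta\tau\mu^2/\mu_+\le\beta\mu$ by (a). ∎

Up to these error terms, the method moves $y$ along $u^c$ with step $\lambda$, and $z$ along $v^c$ with step $\beta$.

**5. Two inequalities for the barrier function.** For $t>-1$ let

$$h(t)=t-\log(1+t)=t^2\int_0^1\frac{\sigma\,d\sigma}{1+\sigma t}. \tag{8}$$

Then $h(t)\le t^2/2$ for $t\ge0$, $h(t)\le t^2$ for $t\ge-1/2$, and $h(t)\ge t^2/2n$ for $t\le n-1$. On $Y$ and on $Z$ we have $p(y)=\sum_ih(y_i-1)\ge0$.

In this section $(y,z)\in Y\times Z$, and we write $w=yz$, $\bar u=u^c/y$ and $\bar v=v^c/z$. Then $w(\bar u+\bar v)=e-w$. Orthogonality gives $w^T\bar u=w^T\bar v=\sum_iw_i\bar u_i\bar v_i=0$. Consequently

$$e^T\bar u=\|\bar u\|_w^2,\qquad e^T\bar v=\|\bar v\|_w^2. \tag{9}$$

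*The wide neighborhood.*

LEMMA 5.1. *Let $a,c>-1$, not both zero, and put $m=(1+a)(1+c)$. Then*

$$h(a)+h(c)<\frac{a^2+c^2}{2\min\{1,m\}}.$$

PROOF. Put $\sigma=a+c$. Then $h(a)+h(c)=\sigma-\log m$ and $a^2+c^2=\sigma^2+2\sigma+2-2m$. Let $D$ be the right side of the inequality minus the left side.

If $m\ge1$, then $D=\sigma^2/2-h(m-1)$. With $t=\sqrt m-1\ge0$, the arithmetic-geometric mean inequality gives $\sigma\ge2t$. Also $h(m-1)=t^2+2h(t)\le2t^2$, strictly if $t>0$. So $D\ge0$, and equality forces $t=\sigma=0$, that is, $a=c=0$.

If $m<1$, then

$$2mD=(\sigma+1-m)^2+1-m^2+2m\log m.$$

This is positive because $2\log m>m-1/m$. ∎

LEMMA 5.2. *Let $z\ne e$, $0\le\lambda\le\beta\le2\epsilon$ and $\beta>0$. Suppose that $y'=y+\lambda u^c$ and $z'=z+\beta v^c$ are positive, and that $yz\ge\epsilon e$ and $y'z'\ge\epsilon e$. Then*

$$p(y')+p(z')<p(y)+p(z).$$

PROOF. Apply Lemma 5.1 with $a=\lambda\bar u_i$ and $c=\beta\bar v_i$. Here $w_i\min\{1,m\}=\min\{y_iz_i,y_i'z_i'\}\ge\epsilon$, so

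$$h(\lambda\bar u_i)+h(\beta\bar v_i)\le\frac{w_i}{2\epsilon}(\lambda^2\bar u_i^2+\beta^2\bar v_i^2)\le w_i(\lambda\bar u_i^2+\beta\bar v_i^2).$$

The first inequality is strict for some $i$, because $v^c\ne0$. Summing and using (9) gives

$$\sum_i\big[\log(1+\lambda\bar u_i)+\log(1+\beta\bar v_i)\big]>0,$$

which is the claim. ∎

*The Euclidean neighborhood.* Here a weight may be less than $1/2$, so we cannot argue one component at a time. The next proof reduces $n$ components to two.

LEMMA 5.3. *Let $\|r\|\le1/\sqrt2$ and $e^Tr=0$. Let $q>-e$ satisfy $q\ne0$ and $r^Tq\ge0$. Then*

$$J=\sum_i\Big[\log(1+q_i)-(1-r_i)\frac{q_i}{1+q_i}\Big]>0.$$

PROOF. Put $t_i=q_i/(1+q_i)<1$, so that $J=\sum_i[h(-t_i)+r_it_i]$. By (8) and a direct integration,

$$h(-t_i)=t_i^2\int_0^1\frac{\sigma\,d\sigma}{1-\sigma t_i}=q_i^2\int_0^1\frac{\sigma\,d\sigma}{(1+\sigma q_i)^2}. \tag{10}$$

The first integral is strictly increasing in $t_i$, and the second is strictly decreasing in $q_i$.

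Let $I=\{i\mid r_iq_i\ge0\}$ and let $I'$ be its complement. If $I'$ is empty, then clearly $J>0$. Otherwise $r^Tq\ge0$ shows that $q_I\ne0$. Define

$$\hat q=\|q_I\|,\qquad T=\frac{\hat q}{1+\hat q},\qquad T'=\|t_{I'}\|,$$

$$a=\frac1{\hat q}\sum_{i\in I}r_iq_i,\qquad c=\frac1{T'}\sum_{i\in I'}|r_it_i|.$$

By the Cauchy–Schwarz inequality,

$$a+c\le\|r_I\|+\|r_{I'}\|\le\sqrt2\,\|r\|\le1. \tag{11}$$

On $I$ we have $q_i\le\hat q$, and on $I'$ we have $t_i\ge-T'$. So (10) gives

$$h(-t_i)\ge(q_i/\hat q)^2h(-T)\quad(i\in I),\qquad h(-t_i)\ge(t_i/T')^2h(T')\quad(i\in I'). \tag{12}$$

Also $r_it_i\ge r_iq_i/(1+\hat q)$ on $I$. Summing,

$$J\ge h(-T)+h(T')+aT-cT'.$$

The hypothesis $r^Tq\ge0$ gives

$$\frac{aT}{1-T}=\sum_{i\in I}r_iq_i\ge\sum_{i\in I'}\frac{|r_it_i|}{1-t_i}\ge\frac{cT'}{1+T'}.$$

Clearing denominators, we get $aT-cT'\ge-(a+c)TT'\ge-TT'$. Therefore

$$J\ge h(-T)+h(T')-TT'=h\big((1-T)(1+T')-1\big)\ge0.$$

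Suppose that $J=0$. Then (11) and (12) hold with equality. By (12), $q_I\ge0$ and $t_{I'}<0$. By (11), $r_I$ is a positive multiple of $q_I$, and $r_{I'}$ is a positive multiple of $-t_{I'}$. Thus $r\ge0$ and $r\ne0$, which contradicts $e^Tr=0$. ∎

LEMMA 5.4. *Let $z\ne e$ and $0<\beta\le1$. If $z'=z+\beta v^c$ satisfies $\|yz'-e\|\le1/\sqrt2$, then $z'>0$ and $p(z')<p(z)$.*

PROOF. Positivity is clear. Take $q=\beta\bar v$ and $r=e-yz'=e-w(e+q)$. Then $q\ne0$ and $e^Tr=0$. By (9) and $w^Tq=0$,

$$r^Tq=\beta(1-\beta)\|\bar v\|_w^2\ge0.$$

Moreover $\sum_i(1-r_i)q_i/(1+q_i)=w^Tq=0$. Hence the quantity $J$ of Lemma 5.3 equals $p(z)-p(z')$. ∎

**6. Convergence of the shadows.** We fix a run and discard finitely many iterates, so that the results of §4 apply. Write

$$\zeta^k=z^k-e,\qquad \chi_k=\theta_k\mu_k^2/\mu_{k+1},\qquad \omega_k=\pi_k/\mu_k.$$

By Lemma 4.3(a), $\theta_k\mu_k=O(\chi_k)$. We use the following standard fact, whose proof is an induction.

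LEMMA 6.1. *Let $c_k\in[0,1]$ and $\eta_k\to0$. If $t_{k+1}\le(1-c_k)t_k+c_k\eta_k$ for $j\le k<m$, then*

$$t_m\le\max\{t_j,\ \sup_{k\ge j}\eta_k\}.$$

*If the inequality holds for all large $k$ and $\sum c_k=\infty$, then $\limsup t_k\le0$.*

LEMMA 6.2. *There are $\delta_0,C_1>0$ such that $G_k=p(y^k)+C_1\mu_k$ satisfies*

$$G_{k+1}\le(1-\lambda_k/2)G_k+O(\lambda_k\mu_k) \tag{13}$$

*for all large $k$ with $\|\zeta^k\|\le\delta_0$. If $z^k\to e$, then $y^k$ converges, and its limit is $e$ when $\sum\lambda_k=\infty$.*

PROOF. Lemma 4.3(a) gives $\mu_{k+1}\le\mu_k-\theta_k\mu_k+\lambda_k\mu_k+O(\theta_k\mu_k^2)$. Thus, for large $k$,

$$\theta_k\mu_k\le2(\mu_k-\mu_{k+1}+\lambda_k\mu_k). \tag{14}$$

Let $\hat\xi=\xi+u^c\in L$. By (6), we can choose $\delta_0$ so that $\|\zeta\|\le\delta_0$ implies $\|\hat\xi\|\le1/2$ and $\|\hat\xi\|^2\le\|\xi\|^2/4n$. The bounds on $h$ then give $p(e+\hat\xi)\le p(y)/2$.

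Now $y+\lambda u^c=(1-\lambda)y+\lambda(e+\hat\xi)$. The function $p$ is convex, and it is Lipschitz on sets bounded away from the boundary of the orthant. Hence Lemma 4.3(b) gives

$$p(y^{k+1})\le(1-\lambda_k/2)p(y^k)+C\theta_k\mu_k.$$

With (14) this proves (13) for $C_1=2C$.

Let $z^k\to e$. If $\sum\lambda_k=\infty$, then $G_k\to0$ by Lemma 6.1, so $y^k\to e$. If $\sum\lambda_k<\infty$, then $\sum\theta_k\mu_k<\infty$ by (14), and $(y^k)$ is a Cauchy sequence by Lemma 4.3(b). ∎

LEMMA 6.3. *We have*

$$\omega_{k+1}\le(1-\beta_k)\omega_k+\chi_k. \tag{15}$$

*In particular, $\omega_k\to0$ if $\sum\beta_k=\infty$ and $\mu_k/\gamma_k\to0$. Whenever $\omega_k\to0$, we have $\chi_k\to0$, $\sum\beta_k=\infty$, and, for large $k$,*

$$\chi_k\le2(\omega_{k+1}-\omega_k+\beta_k\omega_k). \tag{16}$$

PROOF. By (2) and (3),

$$\omega_{k+1}=(1-\beta_k)\frac{\tau_k\mu_k}{\mu_{k+1}}\,\omega_k+\chi_k.$$

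By Lemma 4.3(a), the fraction lies in $[1-C\chi_k,1]$. This gives (15). If $\gamma_k>0$, then $\chi_k\le\beta_k\mu_k/\gamma_k$, so the second assertion follows from Lemma 6.1.

Let $\omega_k\to0$. Then $\chi_k\le\omega_{k+1}\to0$, and for large $k$

$$\omega_{k+1}\ge(1-\beta_k)\omega_k+\chi_k/2.$$

This is (16). Since $\omega_k>0$, it also shows that $\omega_k\to0$ is impossible when $\sum\beta_k<\infty$. ∎

LEMMA 6.4. *Under the hypotheses of Theorem 3.1 there is a constant $C_2$ such that*

$$H_k=p(y^k)+p(z^k)-C_2\omega_k$$

*has the following property. For each $\eta>0$ there is $\kappa(\eta)>0$ such that $H_{k+1}\le H_k-\kappa(\eta)\beta_k$ for all large $k$ with $\|\zeta^k\|\ge\eta$.*

PROOF. At iteration $k$ put $y'=y^k+\lambda_ku^c$ and $z'=z^k+\beta_kv^c$. By Lemma 4.3,

$$(y',z')=(y^{k+1},z^{k+1})+O(\chi_k),$$

and $\chi_k\to0$. So for large $k$ we may define

$$D_k=p(y^k)+p(z^k)-p(y')-p(z').$$

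We claim that, for some $\kappa>0$, $D_k\ge2\kappa\beta_k$ for all large $k$ with $\|\zeta^k\|\ge\eta$. If not, there is a subsequence of such indices with $\beta_k>0$ and $\limsup D_k/\beta_k\le0$. We may assume that $(y^k,z^k,\lambda_k,\beta_k)$ converges along it to some $(y,z,\lambda,\beta)$, where $z\ne e$.

If $\beta=0$, then (9) and Taylor's formula give

$$D_k=\lambda_k\|\bar u\|_w^2+\beta_k\|\bar v\|_w^2+O(\beta_k^2).$$

Since $v^c\ne0$ at the limit, $\liminf D_k/\beta_k>0$, a contradiction.

If $\beta>0$, then by Lemma 4.2 the vectors $yz$ and $(y+\lambda u^c)(z+\beta v^c)$ are the limits of $w^k$ and $w^{k+1}$ along the subsequence. In case (A), Lemma 5.2 applies to the limit. In case (B), $\lambda=0$ and Lemma 5.4 applies. In both cases $D_k$ has a positive limit, again a contradiction.

The claim yields

$$p(y^{k+1})+p(z^{k+1})\le p(y^k)+p(z^k)-2\kappa\beta_k+C\chi_k,$$

with $C$ independent of $\eta$. Substitute (16), take $C_2=2C$, and note that $C_2\omega_k\le\kappa$ for large $k$. ∎

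*Proof of Theorem 3.1.* We first show that $\zeta^k\to0$. The sequence $H_k$ is bounded below and $\sum\beta_k=\infty$. By Lemma 6.4, it follows that $\liminf\|\zeta^k\|=0$.

Suppose that $\|\zeta^k\|>\delta$ infinitely often, for some $\delta\in(0,\delta_0]$. Let $\eta\in(0,\delta/2)$, to be fixed below. An *excursion* is a maximal interval of indices $i\le k<j$ on which $\|\zeta^k\|\ge\eta$. Call it *high* if $\|\zeta^m\|>\delta$ for some index $m$ in it. There are infinitely many high excursions, each of finite length. We consider only sufficiently late ones.

In a high excursion, let $m'\le j$ be the first index after $m$ with $\|\zeta^{m'}\|<\delta/2$. By Lemma 4.3(c) and (16),

$$\frac\delta2\le C\sum_{k=m}^{m'-1}(\beta_k+\chi_k)\le2C\sum_{k=m}^{m'-1}\beta_k+2C\omega_{m'}.$$

Since $\omega_{m'}\to0$, the last sum is at least $\delta/8C$. Apply Lemma 6.4 with the threshold $\delta/2$ on $[m,m')$, and with the threshold $\eta$ on the rest of the excursion. This gives

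$$H_j\le H_i-\Delta,\qquad \Delta=\frac{\delta\,\kappa(\delta/2)}{8C}.$$

The number $\Delta$ does not depend on $\eta$.

Since $\|\zeta^{i-1}\|<\eta$, (6) and Lemma 4.3(c) give $\|\zeta^i\|=O(\eta+\chi_{i-1})$. Hence $p(z^i)\le C'(\eta+\chi_{i-1})$, with $C'$ independent of $\eta$. Fix $\eta$ so that $C'\eta\le\Delta/4$. As $p(z^j)\ge0$ and $\omega_k,\chi_k,\mu_k\to0$, every late high excursion satisfies

$$G_j\le G_i-\Delta/2.$$

Let $i'$ be the first index of the next high excursion. For $j\le k<i'$ we have $\|\zeta^k\|\le\delta\le\delta_0$. So (13) and Lemma 6.1 give $G_{i'}\le G_j+\Delta/4$. Thus $G$ falls by at least $\Delta/4$ from the start of each late high excursion to the start of the next. This contradicts $G_k\ge0$.

Hence $z^k\to e$, and (i) follows from Lemma 4.2.

By Lemma 6.2, $y^k$ converges to some $\bar x\in Y$, with $\bar x=e$ if $\sum\lambda_k=\infty$. Lemma 4.2 gives $x^k\to\bar x$ and $w^k\to\bar x$. This proves (ii).

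For a step with $\gamma=\theta=1$, Lemma 4.3(b) and (6) give $y^+=e+O(\|\zeta^k\|+\mu_k)$ and $s^+=O(\mu_k)$. Since $x^+=y^++Ms^+$, this proves (iii).

If $\theta_k=1$, then $\beta_k=1$. Since $y^k/z^k\to\bar x$, (7) and Lemma 4.3(c) give

$$\|\zeta^{k+1}\|_{\bar x}\le\big(\|\bar x^{-1}-e\|_\infty+o(1)\big)\|\zeta^k\|_{\bar x}+O(\chi_k).$$

The distance from the shadow to $(e,0)$ is $O(\|\zeta^k\|+\mu_k)=O(\|\zeta^k\|+\chi_k)$. This proves (iv). ∎

*Proof of Theorem 3.2.* By Lemmas 4.2 and 6.2, $z^k\to e$ and $y^k\to\bar x\in Y$. Let $(u^a,v^a)$ be evaluated at $(\bar x,e)$, so that $u^a+\bar xv^a=Me$. Put

$$d=v^a-\frac{e^Tv^a}{n}\,e.$$

Suppose that $d=0$, say $v^a=ce$. Then $Me-ce=u^a+c(\bar x-e)$ belongs to both $V$ and $L$. So $Me=ce$, and $c\ge0$ by Lemma 4.1. The points $((1+ct)e,te)$ with $t>0$ are then feasible and central, and their values of $\mu$ cover $(0,\infty)$. They form the whole central path, which is therefore straight. Hence $d\ne0$.

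By (6) and Lemma 4.3(c),

$$\zeta^{k+1}-\zeta^k=\chi_k\big(d+o(1)\big)+o(1)\beta_k.$$

Put $\eta_k=2d^T\zeta^k/\|d\|^2$, which tends to zero. For large $k$ we obtain $\chi_k\le\eta_{k+1}-\eta_k+o(1)\beta_k$. By (15), the numbers $t_k=\omega_k-\eta_k$ satisfy

$$t_{k+1}\le(1-\beta_k)t_k+o(1)\beta_k.$$

Lemma 6.1 gives $\limsup t_k\le0$, and so $\omega_k\to0$. ∎

**7. Examples.** *Proof of Theorem 3.4.* For $n\ge3$ let

$$c=\frac2{n-2},\qquad l=(1,1,-c,\dots,-c),\qquad m=(1,-1,0,\dots,0).$$

Consider the linear program with zero objective and feasible set $\{x\ge0\mid x\in e+\mathbb Rl\}$. Its dual slacks are the vectors $s\ge0$ with $l^Ts=0$. Assumptions 1 and 2 hold, $M=0$, and $x^*=e$ because $e^Tl=0$.

Consider the points

$$x=e-(1-t)l,\qquad s=\mu(e+\sigma m),\qquad 0<t<1,\quad|\sigma|<1.$$

Their weights are

$$w=\big(t(1+\sigma),\ t(1-\sigma),\ 1+c(1-t),\dots,1+c(1-t)\big).$$

Substitution shows that $u=\gamma(1-t)l$ and $s+v=\gamma\mu\big(e+(1-1/t)\sigma m\big)$ solve (1). The iteration is therefore exactly

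$$\mu_+=\tau\mu,\qquad t_+=t+\lambda(1-t),\qquad \sigma_+=(1-\beta/t)\sigma.$$

Fix $\beta\in(0,1]$ and a small $\lambda_0>0$, and set

$$\lambda_k=2^{-k}\lambda_0,\qquad \theta_k=1-\lambda_k(1/\beta-1),\qquad \gamma_k=\lambda_k/\theta_k.$$

Then $\tau_k=\lambda_k/\beta$ and $\beta_k=\beta$. Choose $t_0$ so that

$$(1-t_0)\prod_k(1-\lambda_k)=1-\beta/2.$$

Then $t_k$ increases to $\beta/2$, and $0<\beta/2-t_k\le2\lambda_k$. Hence

$$\sigma_{k+1}=-\Big(1+\frac{\beta-2t_k}{t_k}\Big)\sigma_k,\qquad 0<\beta-2t_k\le4\lambda_k.$$

Take $\sigma_0>0$ small. For small $\lambda_0$, the sequence $(-1)^k\sigma_k$ increases to a limit $\sigma_\infty\le2\sigma_0$.

The iterates converge and $\mu_{k+1}/\mu_k=\lambda_k/\beta\to0$. Also $\mu_k/\gamma_k\le\mu_k/\lambda_k\to0$, so $\pi_k/\mu_k\to0$ by Lemma 6.3. However,

$$\tilde x^k=\Big(\frac1{1+\sigma_k},\ \frac1{1-\sigma_k},\ 1,\dots,1\Big)$$

has exactly two accumulation points. Both violate the constraint $x_1=x_2$.

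By taking $\lambda_0$ and $\sigma_0$ small, we keep every $w^k$ as close as we wish to

$$\bar w=\big(\beta/2,\ \beta/2,\ 1+c(1-\beta/2),\dots,1+c(1-\beta/2)\big).$$

If $\beta>2\epsilon$, then $\bar w>\epsilon e$, which proves (i). If $\beta=1$, then $\theta_k=1$ and $\|\bar w-e\|^2=1/2+1/(n-2)$, which proves (ii). ∎

*Proof of Proposition 3.5.* We use the scaling of §4, in which $\hat x>e/2$ and hence $\|\hat x^{-1}-e\|_\infty<1$. Let

$$U=\{(y,z)\in Y\times Z\mid\|y-\hat x\|\le\delta,\ \|z-e\|_{\hat x}\le\delta\}.$$

After decreasing $\delta$, we may assume that $U$ is compact and that $yz>e/2$ on $U$. By (7), we may also assume that $\|\zeta+v^c\|_{\hat x}\le q\|\zeta\|_{\hat x}$ on $U$, for some $q<1$.

Start from $(\hat x+\rho_0Me,\rho_0e)$ with $\rho_0$ small. Suppose that the iterates up to index $k$ lie in $F_{1/2}$, have coordinates in $U$, and satisfy $\mu_j\le2^{-j}\mu_0$. Lemma 4.3(a) and (b) give

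$$\mu_{k+1}=\mu_k^\nu+O(\mu_k^2),\qquad y^{k+1}=y^k+O(\mu_k^{\nu-1}),$$

$$s^{k+1}=\rho_k\gamma_k\big(z^k+v^c+O(\mu_k^{2-\nu})\big).$$

If $\rho_0$ is small enough, independently of $k$, it follows that $s^{k+1}>0$, that $\mu_{k+1}\le\mu_k/2$, and that

$$\|\zeta^{k+1}\|_{\hat x}\le q\delta+O(\mu_0^{2-\nu})\le\delta,\qquad \|y^{k+1}-\hat x\|=O(\mu_0^{\nu-1})\le\delta.$$

Then $x^{k+1}=y^{k+1}+O(\mu_0)>0$ and $w^{k+1}=y^{k+1}z^{k+1}+O(\mu_0)\ge e/2$. This completes the induction. Since $\mu_{k+1}/\mu_k^2\to\infty$, Theorem 3.1 applies and gives the remaining assertions. ∎

*Concluding remarks.* The sum $\sum\lambda_k$ measures how much centering the large variables receive, and $\sum\beta_k$ does the same for the small ones. Speed limits the first sum but need not limit the second. In the neighborhoods of Corollary 3.3, a full step method of any exact order below two therefore determines the analytic center with no additional linear system. At order two, the shadows fail to converge to the center unless the central path is straight.

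We have not determined whether the hypothesis $\lambda_k\to0$ in (B) can be dropped for radii between $1/2$ and $1/\sqrt2$. For radii up to $1/2$ it is unnecessary, because $\mathcal N_{1/2}\subset F_{1/2}$.
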